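# ON THE PROBLEMS THAT A HOPFIELD NETWORK SOLVES EXACTLY FROM ITS INITIAL STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The K-Winners-Take-All Network receives N real numbers as its initial state and finds the K largest. We determine which problems can be solved in this way by a continuous Hopfield network with symmetric weights, one time constant, and any number of hidden nodes. A solution is called exact if it stays correct under all small smooth changes of the sigmoid.

A problem has an exact solution if and only if its answer depends only on comparisons of the inputs with each other and with finitely many constants. Hence choosing the heaviest member of a family of sets of equal size is solvable precisely for matroids. Spanning trees need polynomially many nodes, while no network of any size solves the assignment or the traveling salesman problem. For a generic analytic sigmoid, the impossibility also holds for weights tuned to that sigmoid, provided the equilibria are hyperbolic.

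If the input nodes have equal capacitances, a connected matroid solved with $n\le 2^{\sqrt N/20}$ nodes has all but $1+\log_2 n$ of its elements interchangeable. Spanning trees then need exponentially many nodes.

## I - INTRODUCTION

The K-Winners-Take-All (KWTA) Network (Majani-88) shows that a continuous Hopfield network (Hopfield-84) can solve a decision problem on real numbers without error. Its weights do not depend on the shape of the sigmoid, which only has to be steep enough. It was later used as a building block for decoders (Erlanson-90). This leaves the question of how much further such exact computation can go.

Earlier work concerns other settings. Networks for the traveling salesman problem (Hopfield-85) and for linear programs (Tank-86) receive the data through weights and external inputs. The known obstacle for hard problems assumes polynomial size and NP ≠ co-NP (Bruck-90). Symmetric continuous networks can simulate discrete computations on binary inputs (Šíma-03). Flows that sort real numbers and solve linear programs exist (Brockett-88), but they are not Hopfield networks. We answer the question in the setting of the KWTA Network, with no complexity assumption.

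For example, take $N=4$. Finding the two largest inputs is a KWTA task. Deciding whether $x_1+x_2>x_3+x_4$, which is the $2\times2$ assignment problem, looks no harder. Yet no Hopfield network does it exactly, however many hidden nodes it has. On the other hand, a network of polynomial size finds the heaviest spanning tree of any given graph.

Section II defines exact solutions, and Section III constructs them. Section IV studies how a basin boundary moves with the sigmoid. Section V identifies the solvable problems. Section VI treats equal input capacitances, and Section VII discusses the scope of the results.

## II - NETWORKS AND EXACT SOLUTIONS

A *sigmoid* is a smooth function $g$ with $g'>0$ and $g(\pm\infty)=\pm1$. A *network* with $n$ nodes is a system

$$C_j(\dot u_j+u_j)=\sum_l T_{jl}\,g(u_l)+t_j,\qquad C_j>0,\quad T=T^{\mathsf T}.$$

Self-connections are allowed. After a change of time scale, the KWTA Network has this form with equal $C_j$. With $W=C^{-1}T$ and $b=C^{-1}t$, the system reads

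$$\dot u=-u+Wg(u)+b.\tag{1}$$

Trajectories are bounded. Since the energy function of (Hopfield-84) decreases, each limit set is a connected set of equilibria.

Nodes $1,\dots,N$ are the *input nodes* and start at $x_1,\dots,x_N$. The others are *hidden* and start at fixed values. We write $\iota(x)$ for the initial state. Any nodes may be designated as outputs.

Let $X\subset\mathbb R^N$ be bounded, open and convex. A *problem* is a locally constant map $\Pi$ from an open subset of full measure in $X$ to vectors of signs. A network is *correct for $g$* if, for almost every $x\in X$, its outputs eventually have the signs $\Pi(x)$ and stay bounded away from zero.

Only the values of $g$ on a large compact interval $\Omega$ matter, so we regard the sigmoids as an open subset of $C^\infty(\Omega)$. The network *solves $\Pi$ exactly* if it is correct for all $g$ in some nonempty open set. The weights are not perturbed, and all nodes share the same $g$.

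A point of $X$ is a *boundary point* if each of its neighborhoods contains inputs with different answers. We call $\Pi$ a *comparison problem* if all boundary points lie on finitely many hyperplanes of the forms $x_i=x_j$ and $x_i=\text{constant}$. Since $X$ is convex, this means that $\Pi(x)$ is determined by the relative order of the inputs and finitely many constants.

## III - A NETWORK FOR EVERY COMPARISON PROBLEM

In a symmetric network, any circuit that reads the result of a comparison also disturbs it. We avoid this by letting the circuit read only the summed outputs of KWTA Networks, so that its feedback is the same for all competitors. Slightly unequal capacitances let each sum reveal the winners. The preservation of order comes from (Majani-88), and the use of rapidly decreasing weights to imitate a feedforward circuit is as in (Šíma-03).

**Theorem 1:** Suppose that a Boolean circuit with $S$ gates computes $\Pi$ from the pairwise comparisons of the inputs and of distinct constants $x_{N+1},\dots,x_M$, where $M\ge2$. Then a network with $O(M^2+S)$ nodes solves $\Pi$ exactly. For every sigmoid $f$ and all large gains $G$, the same network, with $g(u)=f(Gu)$, answers correctly whenever $x_1,\dots,x_M$ are distinct.

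**Proof of Theorem 1.**

Put $\varepsilon=1/(100M)$ and $\omega_i=1+\varepsilon2^{-i}$. For $i\le M$ and $1\le K<M$, take nodes $u_i$ and $v_{iK}$ of capacitance $\omega_i$, starting at $x_i$ and $0$, with

$$\dot u_i=-u_i+\varepsilon\sum_K g(v_{iK}),$$

$$\dot v_{iK}=-v_{iK}+\varepsilon g(u_i)+g(v_{iK})-\Big(\sum_j\omega_jg(v_{jK})-2K+M\Big)+F_K .$$

These weights are symmetric. The term $F_K$ is the feedback from the gates, which we now describe.

Let $y_{jK}=1$ if $x_j$ is among the $K$ largest numbers, and $y_{jK}=-1$ otherwise. Then

$$\sum_j\omega_jy_{jK}-2K+M=\varepsilon\sum_j2^{-j}y_{jK}.$$

Moreover, $y_{lK}$ is the sign of $\sum_j2^{-j}y_{jK}-\sum_{j<l}2^{-j}y_{jK}$. So $M$ threshold gates recover all the $y_{jK}$, one after another, from the weighted sum of row $K$. The sign of $\sum_K(y_{iK}-y_{jK})$ compares $x_i$ with $x_j$. Append the given circuit, written with threshold gates.

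Number the gates $\gamma=1,2,\dots$ in order of evaluation. Scale their weights $A_{\gamma z}$ and thresholds so that the ideal net input of each gate has absolute value at least 1. Let $A\ge1$ bound these weights, and put $\zeta=\varepsilon/(2A)$. Make gate $\gamma$ a node of capacitance $\zeta^\gamma$, with $T_{\gamma z}=T_{z\gamma}=\zeta^\gamma A_{\gamma z}$.

The total feedback from later gates to any node is then at most $\varepsilon$. A gate reads $v_{iK}$ with weight proportional to $\omega_i$, so $F_K$ is indeed independent of $i$.

Let $\delta=\min(\varepsilon,1/(4nA))$, and assume that

$$g(\delta)>1-\delta,\qquad g(-\delta)<-1+\delta,\qquad g'>2\ \text{ wherever }\ |g|\le1-\tfrac1{3M}.$$

This is an open condition, and $f(Gu)$ satisfies it for large $G$.

Relabel so that $x_1>\dots>x_M$. For $i<j$, the differences $d_0=u_i-u_j$ and $d_K=v_{iK}-v_{jK}$ satisfy

$$\dot d_0=-d_0+\varepsilon\sum_Ks_Kd_K,\qquad \dot d_K=-d_K+\varepsilon s_0d_0+s_Kd_K,\tag{2}$$

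where the $s$'s are difference quotients of $g$, hence positive. All these differences are therefore positive for $t>0$.

Fix $K$ and a point of the limit set. Write $v_i=v_{iK}$, $V_i=g(v_i)$ and $H=\sum_jV_j-2K+M$. Then $v_1\ge\dots\ge v_M$ and $|v_i-V_i+H|\le3\varepsilon$.

If $v_K\le\delta$, then $H\ge V_K-4\varepsilon$. If also $v_{K+1}<-\delta$, then $H\le V_K-1+M\delta$, which is impossible. Together with the mirror argument, this leaves two cases:

- (A) $v_K>\delta$ and $v_{K+1}<-\delta$.
- (B) $|v_K|\le\delta$ and $|v_{K+1}|\le\delta$.

In case (B),

$$V_K-4\varepsilon\le H\le V_K+(M-K)(1+V_K)-1,$$

so $1+V_K\ge0.96/M$. Likewise $1-V_{K+1}\ge0.96/M$. Also $|V_K-V_{K+1}|\le8\varepsilon$. Hence $|V_K|$ and $|V_{K+1}|$ are at most $1-1/(2M)$.

The two cases thus define separated sets, and only one occurs on the connected limit set. If it were (B), then $s_K>2$ for the pair $K,K+1$ at all large times, and (2) would make $d_K$ unbounded. So (A) holds for every $K$.

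On the limit set, each $g(v_{iK})$ is therefore within $\delta$ of $y_{iK}$. By induction on $\gamma$, the state of each gate is within $nA\delta+\varepsilon<1/2$ of its ideal net input. The outputs have the right signs. ∎

## IV - SENSITIVITY OF BASIN BOUNDARIES

### IV-1. A LOCAL EQUATION FOR THE BOUNDARY

**Lemma 1:** For any network, the sigmoids for which all equilibria are hyperbolic form an open dense set.

**Proof of Lemma 1.**

Openness follows from the compactness of the set of equilibria. The Jacobian of (1) has real eigenvalues. In terms of $V=g(u)$ and $\gamma=g^{-1}$, a nonhyperbolic equilibrium is therefore a solution of

$$\gamma(V_j)=(WV+b)_j\ \text{ for all } j,\qquad \det(\operatorname{diag}\gamma'(V_j)-W)=0 .$$

Let $\gamma$ range over the polynomials of degree at most $\Delta$, where $\Delta\ge2n$. If $V$ has exactly $k$ distinct components, the values of $\gamma$ and $\gamma'$ at them are $2k$ independent linear coordinates. The first equations prescribe $k$ of them, and the determinant is a nonzero polynomial in the other $k$. This gives codimension at least $k+1$, while $V$ has only $k$ degrees of freedom.

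The bad polynomials thus form a semialgebraic set of positive codimension. Polynomial approximation of $g^{-1}$ gives density. ∎

For such sigmoids there are finitely many equilibria, and every trajectory converges.

We next recall the standard description of a stable manifold by exponential dichotomies (Coppel-78, Palmer-84). Let a trajectory converge to a hyperbolic equilibrium with $d$ unstable directions, and let $J(t)$ be the Jacobian along it. Choose an $n\times d$ matrix $E$ whose columns span a complement to the initial values of the bounded solutions of $\dot w=Jw$. The map

$$(w,\eta)\mapsto(\dot w-Jw,\ w(0)-E\eta)$$

is an isomorphism on spaces of bounded functions on $[0,\infty)$.

By the implicit function theorem, for nearby $x$ and $g$ there are a unique small $\eta(x,g)\in\mathbb R^d$ and a unique solution $\tilde u$ of (1), uniformly near the given trajectory, with $\tilde u(0)=\iota(x)+E\eta$. This solution converges to the continuation of the equilibrium. We call this construction a *chart*. The weights and hidden initial states may be included among its parameters.

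Along $\tilde u$, the adjoint equation $\dot p=-pJ$ has a unique bounded $d\times n$ solution with $p(0)E=I$. For small $\beta>0$, both $\tilde u$ and $e^{\beta t}p$ are bounded functions of $t$ that depend smoothly on the parameters, and analytically if $g$ is analytic. Their $x$-derivatives of any given order are continuous in $g$ for some $C^R$ norm.

Let $p_j$ and $\kappa_j$ be the columns of $p$ and $pW$. The adjoint equation is

$$\dot p_j=p_j-\kappa_j\,g'(\tilde u_j).\tag{3}$$

Integrating $\frac d{dt}(pw)$, for a first variation $w$ of $\tilde u$, gives

$$\partial_g\eta[\varphi]=-\sum_j\int_0^\infty\kappa_j\,\varphi(\tilde u_j)\,dt,\tag{4}$$

$$\frac{\partial\eta}{\partial x_i}=-p_i(0)=-\int_0^\infty e^{-t}\kappa_i\,g'(\tilde u_i)\,dt .\tag{5}$$

Now let $x^0$ be a boundary point, let the network be correct for $g$, and suppose $\eta(x^0,g)=0$. Then $\eta(\cdot,g)$ does not vanish identically near $x^0$, since otherwise all nearby inputs would reach the same equilibrium. For analytic $g$, it therefore has a zero of finite order $m\ge1$ along some line $x^0+s\nu$.

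Write $\kappa_j^a(t)$ for $\partial_s^a\kappa_j(t)$ at $s=0$, and $A_a[\varphi]$ for $\partial_s^a\partial_g\eta[\varphi]$ at $s=0$. Differentiating (5) $m-1$ times shows:

$$\kappa_i^a\not\equiv0\quad\text{for some input node } i \text{ and some } a<m.\tag{6}$$

### IV-2. THE TRACE LEFT BY AN INPUT

Many nodes may pass through the value $x_i^0$, and their contributions to (4) might cancel. But only node $i$ starts there, and this leaves a singularity that cannot be cancelled.

Call a linear functional $A$ *regular at $z$* if the following holds for every compactly supported smooth $\psi$. For small $\epsilon$, the quantity $A[\psi((\cdot-z)/\epsilon)]$ is a convergent series in fractional powers of $\epsilon$. Its coefficient of $\epsilon^{q+1}$ vanishes for each integer $q\ge0$ such that $\int y^q\psi(y)\,dy=0$. The functionals regular at $z$ form a linear space.

**Lemma 2:** Let $g$ be analytic, let $\eta(x^0,g)=0$, and let $u$ be the trajectory from $x^0$. Suppose that $z$ is not a component of $u(\infty)$.

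1. If $z$ is not a component of $u(0)$, every $A_a$ is regular at $z$.
2. Suppose that input node $i$ is the only node starting at $z$, that $\dot u_i(0)\ne0$, and that $a$ is least with $\kappa_i^a\not\equiv0$. Then $A_a$ is not regular at $z$.

**Proof of Lemma 2.**

By (4), $A_a[\varphi]$ is a finite sum of integrals $\int B(t)\varphi^{(l)}(u_j(t))\,dt$ with $B$ analytic. There are finitely many pairs $(j,t)$ with $u_j(t)=z$. For $\varphi=\psi((\cdot-z)/\epsilon)$ and small $\epsilon$, only their neighborhoods contribute.

Near such a pair with $t>0$, choose an analytic coordinate $\tau$ in which $u_j-z=\pm\tau^r$. Expanding the amplitude as $\sum B_k\tau^k$, we obtain the contribution

$$\sum_kB_k\,\epsilon^{(k+1)/r-l}\int_{-\infty}^\infty\tau^k\psi^{(l)}(\pm\tau^r)\,d\tau .$$

The power $\epsilon^{q+1}$ arises only from $k=r(q+l+1)-1$. If $r$ is even, the integrand is odd and the integral vanishes. If $r$ is odd, the integral is a multiple of $\int y^{q+l}\psi^{(l)}(y)\,dy$, hence of $\int y^q\psi(y)\,dy$. So the contribution is regular, which proves part 1.

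In part 2 there is also the pair $(i,0)$. By the choice of $a$, the only term of node $i$ is $-\int\kappa_i^a\varphi(u_i)\,dt$. In the coordinate $\tau=|u_i-z|$, this pair contributes

$$\sum_kB_k\,\epsilon^{k+1}\int_0^\infty\tau^k\psi(\pm\tau)\,d\tau,$$

and some $B_q$ is nonzero by analyticity. Choose $\psi$ whose $q$-th moment vanishes on the whole line but not on this half-line. ∎

### IV-3. BOUNDARY POINTS OF AN EXACT NETWORK

Let a network solve $\Pi$ exactly. By Lemma 1, it is correct on an open set $\mathcal G$ of sigmoids with hyperbolic equilibria. Fix $g_0\in\mathcal G$. Let $Z$ be the finite set consisting of the hidden initial states, the numbers $b_j$, and the components of the equilibria for $g_0$.

**Lemma 3:** Let $x^0$ be a boundary point with no component in $Z$. After shrinking $\mathcal G$, there are a chart, a direction $\nu$ and an integer $m\ge1$ such that, for all $g\in\mathcal G$:

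1. $\eta(x^0,g)=0$, and (6) holds.
2. If $x_i^0$ differs from all other components of $x^0$, then $\kappa_i^a\equiv0$ for all $a<m$.

**Proof of Lemma 3.**

Shrink $\mathcal G$ around $g_0$ so that no equilibrium shares a component with $x^0$.

Consider the map from $g$ to the trajectory from $x^0$, with the supremum norm. It is a pointwise limit of continuous maps, obtained by stopping the trajectory at times $1,2,\dots$. By Baire's theorem it has a point of continuity. Take a chart there, and shrink $\mathcal G$ so that $\eta(x^0,g)=0$ throughout.

Let $m$ be the least order of vanishing of $\eta(x^0+s\nu,g)$, over all $\nu$ and all $g\in\mathcal G$. It is finite because analytic sigmoids are dense. Fix $\nu$ and shrink $\mathcal G$ so that the order is exactly $m$ throughout. This gives part 1.

For $a<m$, the derivative $\partial_s^a\eta$ at $s=0$ vanishes on all of $\mathcal G$, so $A_a=0$. The number $\dot u_i(0)$ is an affine function of $g$ with constant term $b_i-x_i^0\ne0$. It is therefore nonzero on an open dense set. For analytic $g$ in that set, Lemma 2 gives part 2, because the zero functional is regular. Continuity extends it to all of $\mathcal G$. ∎

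## V - THE SOLVABLE PROBLEMS

**Theorem 2:** A problem is solved exactly by some network if and only if it is a comparison problem.

**Proof of Theorem 2.**

Theorem 1 gives one direction. For the other, suppose that a boundary point had distinct components, all outside $Z$. The two parts of Lemma 3 would then contradict each other. So every boundary point satisfies $x_i=x_j$ for some $i\neq j$, or $x_i\in Z$ for some $i$. ∎

One might hope to do better by fitting the weights to a precisely known sigmoid. Generically, this does not help. For real sequences $\alpha$ with $\|\alpha\|=\sum_{k\ge0}2^k|\alpha_k|<1/10$, define the analytic sigmoids

$$g_\alpha(u)=\tanh u+(1-\tanh^2u)\sum_k\alpha_k\tanh^ku .$$

**Theorem 3:** Suppose that $\Pi$ is not a comparison problem. Then, for all $\alpha$ outside a meager set, no network whose equilibria are all hyperbolic is correct for $g_\alpha$, whatever its size and weights.

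**Proof of Theorem 3.**

Since $\Pi$ is not a comparison problem, we can choose an infinite sequence of boundary points whose components, taken all together, are distinct.

For any $i$ and any $N+2$ of these points, the determinant with rows $(1,x_i,g(x_1),\dots,g(x_N))$ is a nonzero polynomial in the values of $g$. Discard the meager set of $\alpha$ for which one of these determinants vanishes. Then, in any network, $\dot u_i(0)=0$ at no more than $N+1$ of the points.

Fix $n$, and collect $W$, $b$ and the hidden initial states into a vector $\theta\in\mathbb R^\Theta$. The parameters, together with trajectories converging to hyperbolic equilibria, form a separable metric space. So countably many charts cover it.

Suppose that $\theta$ is correct for $g_\alpha$ and has hyperbolic equilibria. All but finitely many of our points have $\dot u_i(0)\neq 0$ for every input node, and share no component with an equilibrium or a hidden initial state. Take $\Theta+1$ such points.

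At each of them, in a chart containing its trajectory, $\eta$ vanishes to finite order $m$ in some rational direction. By (6) and Lemma 2, some component $h$ of some $\partial_s^a\eta$, with $a<m$, has the following properties:

- It vanishes at $(\alpha,\theta)$.
- Its derivative $\partial_gh$ is not regular at some component of this point.
- Its derivative $\partial_gh$ is regular at all components of the other $\Theta$ points.

The $\Theta+1$ functionals $\partial_gh$ are therefore linearly independent. They remain so on the variations of $g_\alpha$, which are dense in $C^\infty(\Omega)$.

Thus $(\alpha,\theta)$ lies on one of countably many manifolds on which, locally, $\Theta+1$ of the coefficients $\alpha_k$ are smooth functions of $\theta$ and of the remaining coefficients. Project a small closed piece of such a manifold to $\alpha$. The image is closed, since $\theta$ ranges over a compact set. It has measure zero in each slice obtained by fixing the remaining coefficients, since $\theta$ has only $\Theta$ components. So it is nowhere dense. Taking the union over pieces and over $n$ finishes the proof. ∎

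We now turn to optimization. Let $\mathcal F$ be a family of at least two subsets of $\{1,\dots,N\}$, and let $X=(-1,1)^N$. The problem $\Pi_{\mathcal F}$ asks for the member $B\in\mathcal F$ that maximizes $\sum_{i\in B}x_i$, with one output for each element.

**Theorem 4:** If all members of $\mathcal F$ have the same size, then $\Pi_{\mathcal F}$ can be solved exactly if and only if $\mathcal F$ is the set of bases of a matroid. In that case, polynomially many nodes suffice whenever independence is decided by circuits of polynomial size.

If any two members of $\mathcal F$, of whatever sizes, have a symmetric difference of at least three elements, then $\Pi_{\mathcal F}$ cannot be solved exactly.

**Proof of Theorem 4.**

Let $P$ be the convex hull of the indicator vectors of the members. The boundary points are the points of $X$ in the normal cones of the edges of $P$. Each such cone meets $X$ in a set of dimension $N-1$. By Theorem 2, the problem is solvable if and only if every edge is parallel to some $e_i$ or $e_i-e_j$. This gives the last statement.

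For sets of equal size, only the directions $e_i-e_j$ are possible. Having only such edges characterizes the base polytopes of matroids (Gelfand-87). The size bound follows from Theorem 1 and the greedy algorithm. ∎

The last statement covers assignment, the traveling salesman problem on four or more cities, and soft-decision maximum-likelihood decoding of every binary code that corrects one error.

## VI - NETWORKS WITH EQUAL INPUT CAPACITANCES

Call a network *matched* if its input nodes have equal capacitances, as in the KWTA Network. The hidden nodes are unrestricted. A matroid is *connected* if every two elements lie in a common circuit.

**Theorem 5:** Suppose that a matched network with $n\le2^{\sqrt N/20}$ nodes exactly solves $\Pi_{\mathcal F}$ for a connected matroid on $N\ge3$ elements. Then there is a set of at most $1+\log_2n$ elements such that every permutation of the other elements preserves $\mathcal F$.

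On those other elements, the optimal basis simply consists of the $K$ largest, for some $K$ that may depend on the input. In the complete graph on $V\ge4$ vertices, exchanging two edges never preserves the set of triangles. Hence a matched network for spanning trees needs more than $2^{V/30}$ nodes when $V\ge9$.

We prove the theorem in two stages. Exactness first forces synchrony whenever two inputs are tied. In a small network, this synchrony then forces a permutation symmetry.

### IV-1 APPLIED TO TIES: VI-1. SYNCHRONY

Call a partition of the nodes *balanced* if:

- $W$ preserves the functions that are constant on cells;
- $b$ is constant on cells;
- each cell consists either of input nodes or of hidden nodes with a common initial state.

This is the notion of (Golubitsky-05). That persistent synchrony should be balanced is a theme of that work and of (Stewart-21), for equilibria and periodic orbits. Here we must also deduce the synchrony itself from the position of a basin boundary.

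If the input nodes are singletons in a balanced partition, we can merge each cell by adding its capacitances and weights. The result is a matched network with the same outputs. So we take a matched exact network with the fewest nodes, and then any such partition is discrete.

In a connected matroid, for any $i\neq j$, there are bases $B$ and $B-i+j$. They span an edge of the polytope. So the hyperplane $x_i=x_j$ contains a relatively open set of boundary points, across which output $i$ changes.

That output thus depends on every input. Hence all inputs and outputs lie in one component of the graph of $T$, and by minimality this graph is connected.

**Lemma 4:** For every pair $\sigma=\{i,j\}$ of input nodes, there is a balanced partition $\pi_\sigma$ in which $\sigma$ is a cell and the other input nodes are singletons.

**Proof of Lemma 4.**

Take a boundary point with no component in $Z$ whose only tie is $x_i^0=x_j^0$, and apply Lemma 3. Let $\pi$ group together the nodes with identical trajectories. Being nonidentical and being nonconstant are open conditions. So we may shrink $\mathcal G$ until $\pi$ and its set of constant cells do not depend on $g$.

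*Claim.* Suppose that

$$\sum_{J\in\pi}D_J(t)\,g'(u_J(t))=0\quad\text{for all } t\ge0 \text{ and } g\in\mathcal G .$$

Suppose also that, for all large $R$, each $D_J$ and its first $R$ time derivatives depend continuously on $g$ in the $C^R$ norm. Then $D_J\equiv0$ for every nonconstant cell $J$.

To prove this, take $g$ analytic, and a time $t_0$ at which the cells have distinct states and $\dot u_J(t_0)\ne0$. Such times are dense. Add to $g$ the function

$$\epsilon^{R+1}\psi\big((\cdot-u_J(t_0))/\epsilon\big),$$

where $\psi$ is compactly supported and equals $y^{R+1}/(R+1)!$ near $0$. For large $R$ and small $\epsilon$, the new sigmoid lies in $\mathcal G$. The perturbation tends to zero in $C^R$, and it moves $u(t_0)$ by $O(\epsilon^{R+1})$.

Differentiate the identity $R$ times at $t_0$, and let $\epsilon\to0$. Every quantity tends to its unperturbed value, except $g^{(R+1)}(u_J(t_0))$, which gains 1. Hence $D_J(t_0)\,\dot u_J(t_0)^R=0$. The claim follows by continuity in $t$ and $g$.

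Now let $v$ and $v'$ share a cell. Then

$$b_v-b_{v'}+\sum_Jc_J\,g(u_J)=0,\qquad c_J=\sum_{l\in J}(W_{vl}-W_{v'l}).$$

Differentiating in time and applying the claim gives $c_J=0$ for nonconstant cells. What remains is an affine relation among the values of $g$ at distinct fixed points, valid on an open set of $g$. Its coefficients therefore vanish, and $\pi$ is balanced. The same argument shows that a constant node receives total weight zero from each cell.

Suppose that $i$ and $j$ lie in different cells. Then $\pi$ is discrete, and by connectedness no node is constant. By (6), there is a least $a<m$ such that $\kappa^a\not\equiv0$ for some $g\in\mathcal G$. Multiplying (3) by $W$ and differentiating $a$ times gives

$$\dot\kappa_l^a=\kappa_l^a-\sum_v\kappa_v^a\,g'(u_v)\,W_{vl}.$$

If $\kappa_l^a\equiv0$ on $\mathcal G$, the claim shows that $\kappa_v^a\equiv0$ for every neighbor $v$ of $l$. By Lemma 3, this holds when $l$ is a third input node. By connectedness $\kappa^a\equiv0$, a contradiction. ∎

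### VI-2. SYMMETRY

Balanced partitions need not come from symmetries. We show that these ones do, when $n$ is small. The use of supports follows the theory of symmetric circuits (Anderson-17), where the symmetry is an assumption.

Suppose that an object acted on by $S_N$ is fixed by all permutations of some set of more than $N/2$ inputs. There is then a largest such set, and its complement is the *support* of the object.

An *exchange* is a transposition with exactly one of its two elements in the support. If a set $B$ is not contained in the support, every permutation of $B$ acts on the object as a succession of exchanges within $B$. Indeed, a transposition inside the support is a succession of three exchanges through an outside element.

**Lemma 5:** Under the hypotheses above, $S_N$ acts on the nodes. The action extends the action on the input nodes and preserves $W$, $b$ and the hidden initial states. Every node has a support of size at most $c=\lfloor\log_2n\rfloor$.

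**Proof of Lemma 5.**

Put $\lambda=3c+1$ and $s=50c^2$, and note that $N\ge400c^2$. We identify a pair $\sigma$ with its transposition. By Lemma 4, all input nodes have the same $b_i$.

*Algebras.* Let $y$ be a partition of the inputs. Let $\mathcal B_y^0$ consist of the functions on the nodes that depend only on the block of an input node, and only on $b_v$ and the initial state of a hidden node. Let $\mathcal B_y^{r+1}$ be the algebra generated by $\mathcal B_y^r$ and $W\mathcal B_y^r$.

For the partition into singletons, we write $\mathcal A^r$ for this algebra and call its cells the *classes* of round $r$.

If $\sigma=\{i,j\}$ is a block of $y$, let $\mathcal N_{y,\sigma}^0$ be spanned by $1_i-1_j$. Let $\mathcal N_{y,\sigma}^{r+1}$ be spanned by the products of elements of $\mathcal B_y^{r+1}$ with elements of $\mathcal N_{y,\sigma}^r+W\mathcal N_{y,\sigma}^r$.

Let $\mathcal B_\sigma$ be the algebra of functions constant on the cells of $\pi_\sigma$. It contains $\mathcal B_y^r$ whenever $\sigma$ lies inside a block of $y$.

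The matrix $W$ is self-adjoint for $\langle f,h\rangle=\sum_vC_vf(v)h(v)$. So $\mathcal B_\sigma^\perp$ is preserved by $W$ and by multiplication by $\mathcal B_\sigma$. It contains $1_i-1_j$, *because $C_i=C_j$*. Therefore

$$\mathcal N_{y,\sigma}^r+W\mathcal N_{y,\sigma}^r\ \perp\ \mathcal B_\sigma .\tag{7}$$

*Induction hypothesis.* A *frame* is a partition of the inputs with at least $\lambda$ singletons and at least $\lambda$ pairs. It is *adapted* to a set if the elements of the set lie in distinct blocks of size at most two. We prove the following by induction on $r$.

- (a) $S_N$ permutes the classes of round $r$, and their supports have size at most $c$. For $r\ge1$, the inclusion and the map $W$ from $\mathcal A^{r-1}$ to $\mathcal A^r$ commute with the action.
- (b) Let the frame $y$ be adapted to the support of a class $Q$. Every class in the same $\mathcal B_y^r$-cell as $Q$ either has a larger support, or equals $\rho Q$ for some $\rho$ preserving each block of $y$.
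- (c) If, in addition, the support of $Q$ meets exactly one pair $\sigma$ of $y$, then some $f\in\mathcal N_{y,\sigma}^r$ is nonzero on $Q$.

In round 0, we let $S_N$ permute the input nodes and fix the hidden classes, and all three statements hold.

Assume them up to round $r$. By (a), permutations that preserve each block of $y$ fix $\mathcal B_y^r$ pointwise. Permutations that permute the blocks map $\mathcal B_y^r$ to itself. The transposition $\sigma$ acts as $-1$ on $\mathcal N_{y,\sigma}^r$.

The *profile* of a node $v$ is the linear map $f\mapsto(f(v),Wf(v))$ from $\mathcal A^r$ to $\mathbb R^2$. The classes of round $r+1$ are the sets of nodes with equal profiles. The cells of $\mathcal B_y^{r+1}$ are determined by the restrictions of the profiles to $\mathcal B_y^r$.

The group acts on all linear maps $w:\mathcal A^r\to\mathbb R^2$, and we write $w(Q)$ for $w(1_Q)$. We must show that it permutes the profiles that actually occur.

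*Step 1: detecting asymmetry.* Suppose that $|B|>c$ and that $w$ is not fixed by all permutations of $B$. Among the classes whose $w$-value is changed by such a permutation, consider those of largest support. Among these there is a class $Q$ with $w(Q)\ne w(\sigma Q)$ for an exchange $\sigma\subset B$.

Let $y$ be any frame that has $\sigma$ as a block and the other elements of the support of $Q$ as singletons. Take $f$ from (c), and multiply it by the indicator of the $\mathcal B_y^r$-cell of $Q$. By (b), this cell contains only $Q$, $\sigma Q$ and classes of larger support. On the latter, $w$ is $\sigma$-invariant, while $\sigma f=-f$. Hence

$$w(f)=f(Q)\big(w(Q)-w(\sigma Q)\big)\ne0 .$$

So $w$ does not vanish on $\mathcal N_{y,\sigma}^r$.

*Step 2: every profile has a support of size at most $s$.* Let $w$ be the profile of $v$. Call a pair $\sigma$ *active* if $w$ does not vanish on $\mathcal N_{y,\sigma}^r$ for some frame $y$ consisting of exactly $\lambda$ singletons, $\lambda$ pairs and one large block.

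Take a maximal collection of disjoint active pairs, say $p$ of them, and one such frame for each. The small blocks of each frame meet at most $3\lambda$ of the other pairs. A directed graph of outdegree at most $3\lambda$ on $p$ vertices has an independent set of size $p'\ge p/(6\lambda+1)$. So there are $p'$ pairs $\sigma_a$, each lying in the large blocks of the frames of all the others.

For each of them, choose $\Phi_a\in\mathcal N_{y_a,\sigma_a}^r+W\mathcal N_{y_a,\sigma_a}^r$ with $\Phi_a(v)\ne0$. For $a'\ne a$ we have $\Phi_{a'}\in\mathcal B_{\sigma_a}$, since $\Phi_{a'}$ lies in an algebra of the partition obtained from $y_{a'}$ by splitting $\sigma_{a'}$.

By (7), the $2^{p'}$ products of subsets of the $\Phi_a$ are pairwise orthogonal. They are nonzero at $v$. Hence $p'\le c$, and $2p\le2c(6\lambda+1)\le s$.

The inputs outside our $p$ pairs contain no active pair. By Step 1, all their permutations fix $w$.

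*Step 3: the analog of (c).* Let $w$ have support $A$, with $|A|\le s$. Let the frame $y$ have a block $\sigma=\{i,j\}$ with $i\in A$ and $j\notin A$. Suppose that the other elements of $A$ are singletons of $y$, and that $y$ has $c$ singletons outside $A$. We claim that $w$ does not vanish on $\mathcal N_{y,\sigma}^r$.

Apply Step 1 with $B=A^c\cup\{i\}$. The exchange found there must involve $i$, so it is $(i\,j')$. Replacing $Q$ by $(i\,j')Q$ if necessary, we may assume that $i$ is in the support of $Q$.

Permutations of $A^c$ fix $w$. Use one to move $j'$ to $j$, and to move the part of the support of $Q$ outside $A$ onto singletons of $y$. Step 1 now gives the claim.

*Step 4: the analog of (b).* We first prove a uniqueness statement. Let the frame $y$ be adapted to $A'$ and have $c$ singletons outside $A'$. Let the linear map $d$ be fixed by all permutations of the complement of $A'$. If $d$ vanishes on $\mathcal B_y^r$, then $d=0$.

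Otherwise, choose $Q$ with $d(Q)\ne0$ whose support is as large as possible and, subject to that, meets $A'$ in as few elements as possible. Move the part of its support outside $A'$ onto singletons. By (b), every other class in its cell has a larger support or a smaller intersection with $A'$. So $d$ is nonzero on the indicator of the cell, a contradiction.

Now let $w$ have support $A$, with $|A|\le s$. Let the frame $y$ be adapted to $A$ and have at least $2|A|+c+1$ singletons and as many pairs. Let $w'$ agree with $w$ on $\mathcal B_y^r$ and have a support of size at most $|A|$. We claim that $w'=\rho w$ for some $\rho$ preserving each block.

Suppose that a block meets $A$ but misses the support of $w'$. Let $\tau$ swap it with a block of the same size that misses both supports. Then $\tau w'=w'$, so $\tau w$ and $w$ agree on $\mathcal B_y^r$. Uniqueness, with $A'=A\cup\tau A$, gives $\tau w=w$. This is impossible, because $\tau A\ne A$.

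Thus every block meeting $A$ meets the support of $w'$. That support is therefore $\rho A$ for some $\rho$ preserving each block. Uniqueness, applied to $w'-\rho w$, proves the claim.

*Step 5: the action.* Let $\mu(w)$ be the total capacitance of the nodes with profile $w$. By Step 2, $\mu$ is concentrated on maps with supports of size at most $s$. We show that $\mu$ is invariant, by downward induction on the size of the support.

Let $w$ have support $A$, with $|A|\le s$, and let $\sigma$ be an exchange. Choose a frame $y$ satisfying the conditions of Steps 3 and 4. This uses at most $7s+3c+4\le N$ inputs.

The nodes whose profiles agree with $w$ on $\mathcal B_y^r$ form a set whose indicator lies in $\mathcal B_\sigma$. By (7),

$$\sum_{w'}\mu(w')\,w'(f)=0\qquad\text{for all } f\in\mathcal N_{y,\sigma}^r,$$

where $w'$ runs over these profiles. By Step 4, each $w'$ is $w$, or $\sigma w$, or has a larger support. Terms of the last kind cancel under $w'\mapsto\sigma w'$, by the induction hypothesis.

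Hence $(\mu(w)-\mu(\sigma w))\,w(f)=0$, and Step 3 gives $\mu(w)=\mu(\sigma w)$. Exchanges generate the orbit of $w$, so $\mu$ is invariant.

We have obtained an action on the classes of round $r+1$. It commutes with the inclusion and with $W$, by the definition of profiles. A class with a support of size $\ell<N/2$ has an orbit of size at least $\binom N\ell\ge2^\ell$, so $\ell\le c$. This proves (a). Since $\lambda=3c+1$, Steps 4 and 3 now apply to all the frames required in (b) and (c), and prove them.

Finally, the algebras $\mathcal A^r$ stabilize. Their classes then form a balanced partition with the input nodes as singletons. This partition is discrete, so the action is an action on the nodes. ∎

**Proof of Theorem 5.**

Fix an element $e$, and let $A$ consist of $e$ and the support of its output node. By Lemma 5, the trajectory of that node is unchanged when the inputs outside $A$ are permuted.

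The element $e$ belongs to the optimal basis exactly when it is not spanned by the heavier elements. So these permutations preserve the family of sets that span $e$, and hence the family of circuits through $e$.

A connected matroid is determined by its circuits through any one element (Lehman-64). These permutations therefore preserve $\mathcal F$. ∎

## VII - DISCUSSION

Theorems 1 and 5 differ by a very small change in the hardware. With equal input capacitances, spanning trees need exponentially many nodes. With capacitances that differ by less than one percent, polynomially many suffice. The unequal capacitances act as names for the inputs, much as identifiers do for otherwise anonymous processors (Angluin-80).

Theorem 1 bounds the number of nodes only. Its weights span an exponential range, the gain it uses is correspondingly large, and we give no bound on convergence time. Theorem 5 is a necessary condition for small size, and we do not claim its converse.

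The impossibility results concern data supplied directly as the initial state. They do not cover data supplied through weights or external inputs, or approximate solutions. Theorem 3 also leaves a meager set of exceptional sigmoids. We have not decided whether $\tanh$ itself belongs to that set for some problem.

## VIII - CONCLUSION

A continuous Hopfield network that must tolerate small changes in its sigmoid can decide, from its initial state, exactly what comparisons can decide. For choosing the heaviest of a family of equal-sized sets, its power is that of the greedy algorithm. If its input nodes are also matched and its size is at most $2^{\sqrt N/20}$, then on any connected matroid it performs a K-Winners-Take-All selection, apart from logarithmically many elements.
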